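\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\Sph}{\mathbb S}
\newcommand{\one}{\mathbf 1}
\newcommand{\KK}{\mathcal K}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\imm}{imm}
\numberwithin{equation}{section}

\begin{document}
\title[Complex weak phase retrieval]{Complex weak phase retrieval: classification and the number of measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{42C15, 55Q55, 57R42.}
\keywords{Frames, Phase retrieval, Weak phase retrieval, Projections, Euler class.}

\begin{abstract}
Casazza and Akrami classified weak phase retrieval by vectors in $\RR^n$. We sharpen their classification and extend it to $\CC^n$ and to measurements by arbitrary positive operators. We then use it to count measurements:
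(1) Weak phase retrieval in $\CC^n$ can be done with $4n-5$ vectors, and it requires at least $4n-4\alpha(n-1)-10$ measurements, where $\alpha$ is the binary digit sum;
(2) For $n=2^k+1$ the minimum is exactly $4n-5$, one less than for phase retrieval;
(3) Weak phase retrieval in $\RR^n$ requires at least $2n-12\log_2n$ projections, and at least $2n-2$ when $n=2^k+1$.
So over both fields the weak property saves only $O(\log n)$ measurements.
\end{abstract}

\maketitle

\section{Introduction}
Phase retrieval for frames goes back to Balan, Casazza and Edidin \cite{BCE}. It can be done with $2n-1$ vectors in $\RR^n$ and with $4n-4$ vectors in $\CC^n$ \cite{BH,CEHV}. Heinosaari, Mazzarella and Wolf \cite{HMW} showed that the complex count is optimal up to $O(\log n)$, because phase retrieval embeds projective space in Euclidean space.

Weak phase retrieval asks only for the phases of the coordinates of a signal. It was introduced in \cite{BCNT} and studied over $\RR$ and $\CC$ in \cite{BCGJT}, in the hope that it would need far fewer measurements. For vectors in $\RR^n$ it needs at least $2n-2$ \cite{BCGJT}, and Casazza and Akrami \cite{CA} described the pairs of signals that such vectors can confuse. Both arguments split the frame in two according to signs, which cannot be done for complex vectors or for projections. We know of no comparable results in the literature for those cases. For real projections, Problem 9.3 of \cite{ACR} asks, in part, whether $2n-3$ suffice.

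We treat all these cases together. In particular, if $w(n)$ is the least number of vectors doing weak phase retrieval in $\CC^n$, we prove
\[ 4n-4\alpha(n-1)-10\le w(n)\le 4n-5,\qquad w(n)=4n-5\ \text{ for } n=2^k+1 .\]
The general lower bound is the hard part. A weak phase retrievable family need not embed, or even immerse, projective space. We show that its singularities are so special that projective space still has an immersion in a comparable dimension.

Section 2 contains definitions and earlier results. Section 3 proves the classification, and Section 4 constructs the frames with $4n-5$ vectors. Section 5 proves a theorem on Euler classes of real analytic sections, from which Section 6 derives the lower bounds.

\section{Preliminaries}
Throughout, $n\ge2$, $\FF$ is $\RR$ or $\CC$, and $[n]=\{1,\dots,n\}$. The number of ones in the binary expansion of $r$ is $\alpha(r)$, so $\alpha(r)\le\log_2(r+1)$. Supports refer to the canonical basis $\{e_j\}$. A \emph{positive operator} is a positive semidefinite Hermitian matrix over $\FF$.

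\begin{definition}
Vectors $x,y\in\FF^n$ \textbf{weakly have the same phase} if there is $\theta\in\FF$ with $|\theta|=1$ and $\theta\, x(j)\overline{y(j)}\ge0$ for all $j$.
\end{definition}

\begin{definition}
Given positive operators $\{A_i\}_{i=1}^m$ on $\FF^n$, write $x\sim y$ if $x^*A_ix=y^*A_iy$ for all $i$. The family does \textbf{phase retrieval} if $x\sim y$ forces $y$ to be a unimodular multiple of $x$. It does \textbf{weak phase retrieval} if $x\sim y$ forces $x$ and $y$ to weakly have the same phase. Its \textbf{kernel} is
\[ \KK=\{Q=Q^*:\ \tr(A_iQ)=0\text{ for all } i\}.\]
\end{definition}

Measurement by vectors $x_i$ is the case $A_i=x_ix_i^*$, and measurement by projections is the case $A_i^2=A_i$. As in \cite{BCMN,HMW}, we use that $x\sim y$ if and only if $xx^*-yy^*\in\KK$.

The classification we improve is the following.

\begin{theorem}[\cite{CA}]\label{T:CA}
Nonzero vectors $\{x_i\}_{i=1}^m$ do weak phase retrieval in $\RR^n$ if and only if for every pair $x\sim y$ there is $a\ne0$ such that each coordinate satisfies $x(j)y(j)=0$, $x(j)=ay(j)$, or $x(j)=y(j)/a$.
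\end{theorem}

For comparison we record the counts for phase retrieval.

\begin{theorem}[\cite{CEHV,HMW}]\label{T:PR}
Phase retrieval in $\CC^n$ can be done with $4n-4$ vectors, and not with fewer if $n=2^k+1$. It can be done with $4n-\alpha(n-1)-2$ positive operators.
\end{theorem}

The real case of the next observation is Lemma 3.4 of \cite{BCGJT}.

\begin{lemma}\label{L:orth}
Orthogonal vectors which weakly have the same phase are disjointly supported.
\end{lemma}
\begin{proof}
The numbers $\theta\,x(j)\overline{y(j)}$ are nonnegative and have sum zero.
\end{proof}

\section{Classifying Weak Phase Retrieval over $\RR$ and $\CC$}

\begin{theorem}\label{T:class}
For positive operators $\{A_i\}_{i=1}^m$ on $\FF^n$, the following are equivalent:
\begin{enumerate}
\item The family does weak phase retrieval.
\item Every nonzero $Q\in\KK$ of rank at most two equals $pp^*-qq^*$ for some nonzero, disjointly supported $p,q$.
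\item If $x\sim y$, then either $y$ is a unimodular multiple of $x$, or
\[ x=ap+bq,\qquad y=\theta(\bar b\,p+\bar a\,q),\]
where $p\sim q$ are nonzero and disjointly supported, and $a,b,\theta\in\FF$ satisfy $|a|^2-|b|^2=|\theta|=1$.
\end{enumerate}
When these hold, $P=\sum_iA_i$ is positive definite.
\end{theorem}

\begin{proof}
$(1)\Rightarrow(2)$: Suppose $Pw=0$ with $w\neq0$. Then every $A_iw=0$, so $v+w\sim v-w$ for all $v$. If $\|v\|=\|w\|$ and $\langle v,w\rangle$ is real, these two vectors are orthogonal, and Lemma \ref{L:orth} gives $v(j)=\pm w(j)$ for all $j$. But there are infinitely many such $v$. Hence $P$ is positive definite.

Let $0\ne Q\in\KK$ have rank at most two. As $\tr(PQ)=0$, it has one positive and one negative eigenvalue. So $Q=pp^*-qq^*$ with $p,q$ nonzero and orthogonal. Then $p\sim q$, and Lemma \ref{L:orth} applies.

$(2)\Rightarrow(3)$: Put $Q=xx^*-yy^*$. If $Q=0$, the first alternative holds. Otherwise $Q=pp^*-qq^*$ as in (2), so $p\sim q$. Both pairs are bases of the range of $Q$, so $(x\ y)=(p\ q)M$ for a $2\times2$ matrix $M$. With $\Delta=\operatorname{diag}(1,-1)$ we get $M\Delta M^*=\Delta$, and hence $M^*\Delta M=\Delta$. For the columns $(a,b)$ and $(c,d)$ of $M$ this says
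\[ |a|^2-|b|^2=1,\qquad \bar ac=\bar bd,\qquad |d|^2-|c|^2=1 .\]
Thus $(c,d)=\theta(\bar b,\bar a)$ with $|\theta|=1$.

$(3)\Rightarrow(1)$: In the second alternative, $x(j)\overline{y(j)}=\bar\theta ab\,(|p(j)|^2+|q(j)|^2)$ for every $j$.
\end{proof}

\begin{remark}\label{R:two}
In the second alternative of (3) there are two possibilities. If $b=0$, then $x,y$ have disjoint supports. If $b\ne0$, they have the same support. On it $x(j)/y(j)$ has constant phase, and its modulus takes exactly two values, $|a/b|$ and $|b/a|$. This contains Theorem \ref{T:CA}, and shows that the supports can never overlap partially.
\end{remark}

\begin{corollary}\label{C:list}
If a family does weak phase retrieval in $\FF^n$, then at most $n$ signals, counted up to unimodular multiples, share the same measurements.
\end{corollary}

\begin{proof}
Only $0$ has the measurements of $0$. Consider nonzero signals with equal measurements, no two of which are unimodular multiples of each other. By Remark \ref{R:two}, their supports are pairwise equal or disjoint, and a support of size one occurs at most once. So it suffices to show that no support occurs three times.

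Suppose $x,y,z$ have the same support. After multiplying $x$ and $z$ by unimodular scalars, we have on this support
\[ x(j)=\rho^{\epsilon_j}y(j),\qquad z(j)=\sigma^{\delta_j}y(j),\qquad \rho,\sigma>1,\quad\epsilon_j,\delta_j=\pm1 .\]
By Remark \ref{R:two} for the pair $x,z$, the number $|\epsilon_j\log\rho-\delta_j\log\sigma|$ is independent of $j$. Hence so is $\epsilon_j\delta_j$. Split $y=p+q$ according to the sign of $\epsilon_j$; both parts are nonzero. Then $x$ and $z$ have the form $tp+t^{-1}q$, for two different positive values $t\ne1$. For both values, $\KK$ contains
\[ (tp+t^{-1}q)(tp+t^{-1}q)^*-yy^*=(t^2-1)(pp^*-t^{-2}qq^*).\]
So $qq^*\in\KK$, contradicting Theorem \ref{T:class}.
\end{proof}

\begin{example}
The bound $n$ is attained. Take all vectors with entries in $\{\pm1\}$ if $\FF=\RR$, or in $\{\pm1,\pm i\}$ if $\FF=\CC$. Then $\KK$ consists of the diagonal matrices of trace zero. So Theorem \ref{T:class}(2) holds, and $e_1\sim\dots\sim e_n$.
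\end{example}

The next example shows that lower bounds for weak phase retrieval cannot be obtained by adding a few vectors and quoting the bounds for phase retrieval.

\begin{example}
Let $n=2r$, and choose $g_l\in\CC^r$ such that the $g_lg_l^*$ span the Hermitian matrices. The frame $\{(g_l,\eta g_l):\eta^4=1\}$ has kernel $\{R\oplus(-R):R=R^*\}$, so it does weak phase retrieval. It confuses $(v,0)$ with $(0,v)$ for every $v\in\CC^r$. If we add fewer than $n/2$ vectors $(a_i,b_i)$, some $v\neq0$ is orthogonal to all $a_i-b_i$, and phase retrieval still fails.
\end{example}

\section{Frames with $4n-5$ Vectors}

We sample along two curves, as Bodmann and Hammen \cite{BH} do for $4n-4$ vectors, but we make the curves tangent in order to save a vector. The use of antidiagonals follows \cite{HMW}.

\begin{theorem}\label{T:upper}
For every $n\ge2$ there are $4n-5$ vectors doing weak phase retrieval in $\CC^n$.
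\end{theorem}

\begin{proof}
Index the coordinates by $0,\dots,n-1$. Let $c_0=1$ and $c_j=e^{i\pi(j-1)/n}$ for $j\ge1$. For $j<l$, the number $\bar c_jc_l$ is real only when $(j,l)=(0,1)$. Take the vectors
\[ f(t)=(t^j)_j,\quad t\in[2n-1],\qquad\qquad g(t)=(c_jt^j)_j,\quad t\in[2n-4].\]
For $Q$ in their kernel, consider the polynomials
\[ \varphi(t)=\sum_{j,l}Q_{jl}t^{j+l},\qquad \psi(t)=\sum_{j,l}\bar c_jc_lQ_{jl}t^{j+l}.\]
The first has degree at most $2n-2$ and has $2n-1$ roots, so $\varphi=0$. The two have the same coefficients in degrees $0$, $1$ and $2n-2$. So $\psi(t)/t^2$ is a polynomial of degree less than $2n-4$ with $2n-4$ roots, and $\psi=0$.

Suppose also that $Q\neq0$ has rank at most two. Let $d$ be the largest integer for which $J=\{j:Q_{j,d-j}\ne0\}$ is nonempty. The matrix $(Q_{j,d-j'})_{j,j'\in J}$ is triangular with nonzero diagonal, so $|J|\le2$. Since $\varphi=0$, we have $|J|\neq1$. As $J$ is invariant under $j\mapsto d-j$, it equals $\{j,l\}$ with $j<l$ and $j+l=d$. The coefficients of $t^d$ in $\varphi$ and $\psi$ give
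\[ \operatorname{Re}Q_{jl}=0=\operatorname{Re}(\bar c_jc_lQ_{jl}).\]
So $\bar c_jc_l$ is real, and $(j,l)=(0,1)$. Also $Q_{00}=\varphi(0)=0$. Thus $Q$ is a real multiple of $Q_0=i(e_0e_1^*-e_1e_0^*)$.

Choose a unitary $W$ with $WQ_0W^*=e_0e_0^*-e_1e_1^*$. The images of our vectors under $W$ satisfy Theorem \ref{T:class}(2).
\end{proof}

\begin{remark}
These frames determine, up to a unimodular factor, every signal outside one coordinate plane. For $n=4$ and $n=6$, Theorem \ref{T:upper} also follows from the phase retrievable frames of \cite{Vi,Ki}. For $n=2^k+1$ no phase retrievable frame of this size exists.
\end{remark}

\section{Euler Classes of Analytic Sections}

This section is independent of frame theory. It shows that if an analytic section of $L^{\oplus\mu}$ vanishes only on analytic sets where the line bundle $L$ is trivial, then the further powers of the Euler class of $L$ have growing Adams filtration. The statement was suggested by the $2$-divisibility properties of algebraically constructible functions \cite{MP}.

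We write $\Sph$ for the sphere spectrum, $H$ for the mod $2$ Eilenberg--Mac Lane spectrum, and $\otimes$ for the smash product. Homology has mod $2$ coefficients unless stated otherwise. For a virtual bundle $\zeta$ on a manifold $Y$ and a spectrum $h$, put $h^\zeta(Y)=[Y^{-\zeta},h]$, where $Y^{-\zeta}$ is the Thom spectrum. For $h=\Sph$ we write $\omega^\zeta(Y)$. Pullbacks are often left out of the notation. We use these standard facts (see \cite{CJ}).

\begin{itemize}
\item A vector bundle $V$ has an Euler class $e(V)\in\omega^V(Y)$, given by the inclusion of $S^0$ in the fibrewise one-point compactification $S^V$. It is multiplicative in $V$, and it vanishes over any open set where $V$ has a nowhere zero section.
\item If two classes vanish respectively on two open sets covering $Y$, their product is zero.
\item A smooth map $\pi:Y\to X$ of closed manifolds has a Gysin map $\pi_!:h^{\zeta+\tau}(Y)\to h^\zeta(X)$, where $\tau=TY-\pi^*TX$. It satisfies $\pi_!(z\cdot\pi^*y)=\pi_!(z)\cdot y$ for cohomotopy classes $y$. Over an open set above which $\pi$ is a diffeomorphism, it is the identification given by $\pi$ and by the trivialization $d\pi$ of $\tau$.
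\end{itemize}

\begin{definition}
A map of spectra is a \textbf{ghost} if it is zero on homology. Let $I$ be the fibre of $\Sph\to H$, and let $u:\Sph\to h_k$ be the cofibre of $I^{\otimes k}\to\Sph$. A class $y\in\omega^\zeta(Y)$ has \textbf{Adams filtration at least $k$} if $uy=0$ in $h_k^\zeta(Y)$.
\end{definition}

The map $I\to\Sph$ is a ghost, and a ghost followed by a map to an $H$-module is null. Since $h_k$ is built from the $k$ layers $I^{\otimes q}\otimes H$, $0\le q<k$, we have:
\begin{equation}\label{E:ghost}
\text{a composite of $k$ ghosts, followed by any map to $h_k$, is null.}
\end{equation}

A \emph{filtered object} in a stable symmetric monoidal $\infty$-category is a sequence $\cdots\to A^2\to A^1\to A^0$. Filtered objects have the tensor product
\[ (A\otimes B)^q=\operatorname*{colim}_{a+b\ge q}A^a\otimes B^b,\]
and passing to the graded object $(A^q/A^{q+1})_q$ preserves tensor products \cite{GP}. We write $[J\to R]$ for the filtered object with $A^0=R$, $A^1=J$, and $A^q=0$ for $q\ge2$.

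\begin{lemma}\label{L:ghost}
If the maps $J_i\to R_i$ are ghosts and $A=\bigotimes_{i=1}^N[J_i\to R_i]$, then every map $A^{q+1}\to A^q$ is a ghost.
\end{lemma}

\begin{proof}
Tensor with $H$ and work in $H$-modules. Each map becomes null, so each factor splits as $[0\to M']\oplus[M\to0]$. For any filtered $B$, the object $[M\to0]\otimes B$ has $0$th term zero and $q$th term $M\otimes(B^{q-1}/B^q)$ for $q\geq1$, so its structure maps are null. On expanding the product, the only summand without a factor $[M\to0]$ vanishes for $q\ge1$.
\end{proof}

For the next three lemmas, $Y$ is a closed manifold, $L$ is a real line bundle on $Y$, $e=e(L)$, and $k\ge1$. We are given closed sets $E_1,\dots,E_N\subset Y$ on each of which $L$ is trivial. Then $L$ is trivial on an open neighbourhood $O_i$ of $E_i$. Put $U_i=Y\setminus E_i$ and $U=\bigcap_iU_i$.

We work with sheaves of spectra on $Y$, with unit $\one$. The locally constant sheaves form a full subcategory equivalent to parametrized spectra over $Y$ \cite[Appendix A]{Lu}. For open $O\subset Y$, let $\one_O$ be the extension by zero of the unit on $O$. Then
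\[ \one_O\otimes\one_{O'}=\one_{O\cap O'},\qquad [\one_O,S^\zeta\otimes h]=h^\zeta(O).\]
Let $K_i$ be the fibre of $\one_{U_i}\to\one$, and put
\[ G=\bigotimes_{i=1}^N[K_i\to\one_{U_i}].\]
Thus $G^0=\one_U$ and $G^0/G^1=\one$, and $G^q$ vanishes over $U$ for $q\ge1$.

\begin{lemma}\label{L:lift}
The map $e^k:\one\to S^{kL}$ lifts to a map $\lambda:\one\to S^{kL}\otimes (G^0/G^{k+1})$.
\end{lemma}

\begin{proof}
Since $Y=U_i\cup O_i$, the map $\one_{O_i}\otimes K_i\to K_i$ is an equivalence. As $e$ vanishes on $O_i$, the map $e\otimes K_i$ is null. For $q\ge1$, the layer $G^q/G^{q+1}$ is a sum of $q$-fold tensor products of the $K_i$, so it too is killed by $e$. Therefore $G^1/G^{k+1}$, which has $k$ such layers, is killed by $e^k$. The obstruction to the lift is $e^k$ times the boundary map $\one\to\Sigma(G^1/G^{k+1})$, and so it vanishes.
\end{proof}

\begin{lemma}\label{L:A}
Let $\tau_i$ be virtual bundles of rank zero on $Y$, with $\tau_i$ trivialized over $U_i$. Let $\tau=\sum_i\tau_i$, and let $c\in\omega^\tau(U)$ correspond to $1$ under these trivializations. Then $u\,e^kc$ is the restriction of a class $z\in h_k^{kL+\tau}(Y)$.
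\end{lemma}

\begin{proof}
The trivialization gives a map $c_i:\one_{U_i}\to S^{\tau_i}$, and the mod $2$ Thom class gives a map $\one\to S^{\tau_i}\otimes H$. The square
\[ \begin{array}{ccc}\one_{U_i}&\longrightarrow&\one\\ \downarrow&&\downarrow\\ S^{\tau_i}&\longrightarrow&S^{\tau_i}\otimes H\end{array}\]
commutes up to homotopy, since both composites are $1\in H^0(U_i)$. Choosing a homotopy and taking horizontal fibres gives a map $[K_i\to\one_{U_i}]\to S^{\tau_i}\otimes[I\to\Sph]$. The tensor product of these maps is a map
\[ G\to S^\tau\otimes C,\qquad C=[I\to\Sph]^{\otimes N},\]
which equals $c$ on $G^0$. By Lemma \ref{L:ghost} and \eqref{E:ghost}, the composite $C^{k+1}\to C^0=\Sph\to h_k$ is null. So $uc:G^0\to S^\tau\otimes h_k$ factors through $G^0/G^{k+1}$. Composing with $\lambda$ gives $z$. Over $U$ the maps $G^0\to G^0/G^{k+1}\to\one$ are equivalences, so $z|_U=u\,e^kc$.
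\end{proof}

\begin{lemma}\label{L:B}
Let $\ell_i$ be real line bundles on $Y$, with $\ell_i$ trivial over $U_i$, and let $\ell=\bigotimes_i\ell_i$. Then $z\cdot e^k\,e(\ell)=0$ for every $\zeta$ and every $z\in h_k^\zeta(Y)$.
\end{lemma}

\begin{proof}
Let $R_i$ and $R$ be the fibrewise suspension spectra of the double covers $S(\ell_i)$ and $S(\ell)$, with disjoint base points. There is a cofibre sequence $R\to\one\to S^\ell$ whose second map is $e(\ell)$. Let $J_i$ be the fibre of $R_i\to\one$, and put $F=\bigotimes_i[J_i\to R_i]$, so that $F^0/F^1=\one$. Multiplication of unit vectors gives a map $F^0\to R$ over $\one$. On fibres it induces $\nu:F^1\to S^{\ell-1}$. Hence $e(\ell)$ is, up to sign, the composite
\[ \one\longrightarrow\Sigma F^1\xrightarrow{\ \Sigma\nu\ }S^\ell,\]
where the first arrow is the boundary map.

A trivialization of $\ell_i$ over $U_i$ gives a map $\one_{U_i}\to R_i$ over $\one$. Together these give a map $G\to F$ which is the identity on $G^0/G^1$. By Lemma \ref{L:lift}, $e^k$ lifts to $S^{kL}\otimes(F^0/F^{k+1})$. By naturality of boundary maps, $e^ke(\ell)$ factors as
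\begin{equation}\label{E:factor}
\one\to S^{kL}\otimes\Sigma F^{k+1}\to S^{kL}\otimes\Sigma F^1\to S^{kL+\ell}.
\end{equation}

All objects in \eqref{E:factor} are locally constant. Moreover $F$, $\ell$ and $\nu$ are pulled back from the same construction over $(\RR P^\infty)^N$, along the map classifying the $\ell_i$. Let $M$ denote the Thom spectrum (homotopy colimit) of a parametrized spectrum over $(\RR P^\infty)^N$. Tensoring \eqref{E:factor} with $S^{-kL-\ell}$ shows that $e^ke(\ell)$, as a map of spectra, factors as
\begin{equation}\label{E:factor2}
Y^{-kL-\ell}\to M(F^{k+1}\otimes S^{1-\ell})\to M(F^1\otimes S^{1-\ell})\to\Sph .
\end{equation}

Thom spectra commute with colimits and external products. So $M(F)=\bigotimes_i[M_1J_i\to M_1R_i]$, where $M_1$ is the Thom spectrum over one copy of $\RR P^\infty$. The map $M_1R_i\to M_1\one$ is induced by $S^\infty\to\RR P^\infty$ and is injective on homology. Hence $M_1J_i\to M_1R_i$ is a ghost. By Lemma \ref{L:ghost} and the Thom isomorphism, the middle map of \eqref{E:factor2} is a composite of $k$ ghosts.

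Finally, the product in the statement is the composite
\[ Y^{-\zeta-kL-\ell}\to Y^{-\zeta}\otimes Y^{-kL-\ell}\to Y^{-\zeta}\otimes\Sph\xrightarrow{\ z\ }h_k .\]
By the K\"unneth formula its middle map is a composite of $k$ ghosts, and \eqref{E:ghost} applies.
\end{proof}

We need Hironaka's principalization theorem \cite{Hi}, in the real analytic form of \cite[Theorem 1.10]{BM}. Its use for splitting a line bundle off a vector bundle is familiar in real algebraic geometry; see for instance \cite{KK}.

\begin{theorem}\label{T:Hir}
Let $X$ be a compact connected real analytic manifold, and let $\mathcal I\neq0$ be a locally finitely generated sheaf of ideals with zero set $Z$. There is a finite composite $\pi:Y\to X$ of blow-ups, with smooth closed centres lying over $Z$, such that the pullback of $\mathcal I$ is a product of ideals of smooth closed hypersurfaces $D_i\subset Y$, with repetitions allowed.
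\end{theorem}

\begin{theorem}\label{T:Euler}
Let $X$ be a closed connected real analytic manifold, $L$ an analytic real line bundle on $X$, and $\mu\ge1$. Let $\sigma$ be an analytic section of $L^{\oplus\mu}$. Assume its zero set $Z$ is covered by finitely many closed analytic subsets $\Gamma$ of $X$, on each of which $L$ is topologically trivial. Then:
\begin{enumerate}
\item $w_1(L)^{\mu+1}=0$.
\item If some continuous section of $L^{\oplus\mu}$ has no zero on $Z$, then $e(L)^{\mu+2k}$ has Adams filtration at least $k$, for every $k\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose a connected analytic manifold maps analytically into $Z$. The preimage of one of the sets $\Gamma$ has an interior point, so by the identity theorem it is the whole manifold. Thus $L$ pulls back to a trivial bundle. In particular, if $\sigma\equiv0$ then $L$ is trivial and there is nothing to prove.

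Otherwise apply Theorem \ref{T:Hir} to the ideal generated locally by the components of $\sigma$. This gives
\[ \pi:\ Y=X_r\xrightarrow{\ \pi_r\ }\cdots\xrightarrow{\ \pi_1\ }X_0=X,\]
a diffeomorphism above $X\setminus Z$. Separating components, we may take all centres and all $D_i$ connected. By the first paragraph, $L$ is trivial on each $D_i$ and on each centre.

Let $\ell_i$ be the line bundle of the divisor $D_i$, which is trivial off $D_i$, and let $\ell=\bigotimes_i\ell_i$. Dividing $\pi^*\sigma$ by the canonical section of $\ell$ gives a nowhere zero section of $\operatorname{Hom}(\ell,\pi^*L^{\oplus\mu})$. Hence, for some vector bundle $V$,
\begin{equation}\label{E:split}
\pi^*L^{\oplus\mu}\cong\ell\oplus V .
\end{equation}

(1): On $Y$, the class $w=w_1(L)$ vanishes near $D_i$, and $w_1(\ell_i)$ vanishes off $D_i$. So $w\,w_1(\ell)=\sum_iw\,w_1(\ell_i)=0$. By \eqref{E:split},
\[ \pi^*w^{\mu+1}=w\,w_1(\ell)\,w_{\mu-1}(V)=0 .\]
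Since $\pi$ has degree one mod $2$, the map $\pi^*$ is injective.

(2): Write $e=e(L)$. Let $E_j\subset Y$ be the preimage of the centre of $\pi_j$, and let $\tau_j$ be the pullback to $Y$ of $TX_j-\pi_j^*TX_{j-1}$. Then $L$ is trivial on $E_j$, and $d\pi_j$ trivializes $\tau_j$ off $E_j$. Take $z\in h_k^{kL+\tau}(Y)$ from Lemma \ref{L:A}, and let $\pi_!$ be the composite of the Gysin maps of the $\pi_j$.

The class $\pi_!z-u\,e^k$ vanishes on $X\setminus Z$. By hypothesis, $e^\mu$ vanishes on a neighbourhood of $Z$. So their product is zero, and \eqref{E:split} gives
\[ u\,e^{\mu+2k}=\pi_!(z)\,e^{k+\mu}=\pi_!\big(z\cdot e^k\,e(\ell)\,e(V)\big).\]
This vanishes by Lemma \ref{L:B}, applied to the closed sets $D_i$.
\end{proof}

\begin{remark}
The sets $\Gamma$ have to be analytic. For $\mu<d$, take $\mu$ independent linear forms on $\RR P^d$. Their common zero set is covered by finitely many closed contractible sets, but $w_1^{\mu+1}\ne0$.
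\end{remark}

\section{Weak Phase Retrieval Saves Few Measurements}

In this section $\{A_i\}_{i=1}^m$ are positive operators doing weak phase retrieval in $\FF^n$, and $P=\sum_iA_i$. In the real projective space of Hermitian matrices, put
\[ \Omega_P=\{[Q]:\ \operatorname{rank}Q\le2,\ \tr(PQ)=0\}.\]
Since $P$ is positive definite, all these $Q$ have rank two. The linear map $Q\mapsto P^{1/2}QP^{1/2}$ identifies $\Omega_P$ with the orbit of $[e_1e_1^*-e_2e_2^*]$ under $U(n)$ or $SO(n)$. So $\Omega_P$ is a closed connected analytic manifold, of dimension $4n-6$ over $\CC$ and $2n-3$ over $\RR$.

Let $L$ be the dual of the tautological line bundle on $\Omega_P$. Linear functionals of $Q$ are sections of $L$. Define a section of $L^{\oplus(m-1)}$ by
\[ \sigma(Q)=\big(\tr(A_iQ)\big)_{i=1}^{m-1}.\]

\begin{lemma}\label{L:cover}
The zero set $Z$ of $\sigma$ is covered by finitely many closed analytic sets on each of which $L$ is trivial. Also, some section of $L^{\oplus(n-1)}$ has no zero on $Z$.
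\end{lemma}

\begin{proof}
For $S\subset[n]$, let $\Gamma_S$ consist of those $[Q]\in\Omega_P$ which are block diagonal with respect to $S$ and $S^c$, with both blocks of rank at most one. These are polynomial conditions. If $[Q]\in Z$, then $Q\in\KK$ because $\tr(PQ)=0$. So the sets $\Gamma_S$ cover $Z$ by Theorem \ref{T:class}.

On $\Gamma_S$ both blocks have rank exactly one, and hence nonzero trace. The trace of the first block therefore trivializes $L$. Moreover, at least two diagonal entries of $Q$ are nonzero, so the first $n-1$ diagonal entries give the required section.
\end{proof}

Let $B$ be the projective space of $\FF^n$, and let $b$ be its real dimension. Embed $B$ in the Hermitian matrices by $\iota[x]=xx^*/(x^*Px)$.

\begin{lemma}\label{L:dim}
We have $m-1\ge b\ge n-1$.
\end{lemma}

\begin{proof}
By Corollary \ref{C:list}, the smooth map $[x]\mapsto(\tr(A_i\,\iota[x]))_{i=1}^{m-1}$ has finite fibres. By the constant rank theorem, its maximal rank is $b$.
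\end{proof}

We first treat the dimensions $n=2^k+1$, $k\ge0$. The use of odd degree in these dimensions comes from the work on phase retrieval in \cite{CEHV,Ed}.

\begin{theorem}\label{T:exact}
Let $n=2^k+1$. Weak phase retrieval requires at least $4n-5$ positive operators in $\CC^n$, and at least $2n-2$ in $\RR^n$. In particular $w(n)=4n-5$, and no $2n-3$ projections do weak phase retrieval in $\RR^n$.
\end{theorem}

\begin{proof}
Let $d=\dim\Omega_P$. By Lemmas \ref{L:cover} and \ref{L:dim} and Theorem \ref{T:Euler}(1), we have $w_1(L)^m=0$. It suffices to show that $w_1(L)^d\ne0$, for then $m\ge d+1$.

Complexify the space of Hermitian matrices, and let $\mathcal V$ be the projective variety of its elements of rank at most two. It has dimension $d+1$, and its degree is odd. For $\FF=\CC$ this is \cite[Lemma 5.5]{CEHV}. For $\FF=\RR$, the variety is the image of $\CC P^{n-1}\times\CC P^{n-1}$ under the generically two-to-one map $(v,v')\mapsto vv'^T+v'v^T$. So its degree is $\frac12\binom{2n-2}{n-1}$, which is odd when $n-1$ is a power of two.

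Choose $d+1$ generic real linear functionals, the last of the form $\tr(P'Q)$ with $P'$ positive definite. This is possible because positive definiteness is an open condition. By Bertini's theorem they cut $\mathcal V$ transversally in an odd number of smooth points. The nonreal points come in conjugate pairs. So the first $d$ functionals form a section of $L^{\oplus d}$ on $\Omega_{P'}$ with an odd number of zeros, all transversal. Thus $w_1(L)^d\neq0$ on $\Omega_{P'}$. A linear map identifies $\Omega_{P'}$ with $\Omega_P$, so the same holds on $\Omega_P$.

The value of $w(n)$ now follows from Theorem \ref{T:upper}.
\end{proof}

For general $n$ we need the following results from topology. Let $\imm(M)$ be the least $p$ such that the manifold $M$ immerses in $\RR^p$.

\begin{theorem}\label{T:top}\leavevmode
\begin{enumerate}
\item[(a)] \cite{Ad} Let $N$ be a module over the mod $2$ Steenrod algebra which vanishes below degree $l$ and is free over the exterior algebra on $Sq^1$. Then $\operatorname{Ext}^{s,t}(N,\mathbb Z/2)=0$ for $t<l+3s-2$.
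\item[(b)] \cite{CJ}, \cite[Proposition 4.1]{Cr} Let $V$ be a vector bundle of rank $p$ over a finite complex of dimension less than $2p-2$. If $e(V)=0$, then $V$ has a nowhere zero section.
\item[(c)] \cite{HH} Let $M$ be a closed manifold with $2p>3\dim M$. If there is a continuous map from the unit tangent bundle of $M$ to $S^{p-1}$ which is odd on each fibre, then $\imm(M)\le p$.
\item[(d)] \cite{AH,SS} For $r\geq1$, $\imm(\CC P^r)\ge4r-2\alpha(r)$.
\item[(e)] \cite{Da} For $r\geq1$, $\imm(\RR P^{2(r+\alpha(r)-1)})>4r-2\alpha(r)$.
\end{enumerate}
\end{theorem}

The device of killing an Euler class by a vanishing line in the Adams spectral sequence is taken from Stolz \cite{St}.

\begin{theorem}\label{T:imm}
If $b$ is even, then $m\ge2\imm(B)-2b-6$.
\end{theorem}

\begin{proof}
Since $\imm(B)\le2b$, we may assume $m\le2b$. Let $X$ be the bundle of real lines in $TB$. It is a closed connected analytic manifold of dimension $d=2b-1$. The differential of $\iota$ sends a nonzero tangent vector at $[x]$ to a nonzero matrix $Q=xv^*+vx^*$ with $\tr(PQ)=0$. This defines an analytic map $X\to\Omega_P$. The pullback of $L$, still written $L$, is the dual of the tautological line bundle of $X$.

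By Lemmas \ref{L:cover} and \ref{L:dim}, the pullback of $\sigma$ satisfies all the hypotheses of Theorem \ref{T:Euler}(2), with $\mu=m-1\le d$. Choose the integer $k\geq1$ with
\[ d-\mu+2<4k\le d-\mu+6,\]
and let $p$ be the odd number among $\mu+2k$ and $\mu+2k+1$. Then $e(L)^p$ has Adams filtration at least $k$, and
\begin{equation}\label{E:num}
2k>d-p+2,\qquad\qquad 2b+m<2p\le2b+m+6 .
\end{equation}

We claim that $e(L)^p=0$. This class lies in $\pi_0D$, where $D$ is the Spanier--Whitehead dual of $X^{-pL}$. The spectrum $D$ is finite, and its cohomology vanishes below degree $p-d$.

Since $b$ is even, the antipodal map of $S^{b-1}$ has degree one. So the fibre $\RR P^{b-1}$ of $X\to B$ has no cohomology with coefficients in $\mathbb Z[\frac12]$ twisted by $L$. The same is then true of $X$. As $p$ is odd, the Thom isomorphism shows that $X^{-pL}$ is acyclic after inverting $2$. Hence $\pi_0D$ is a finite $2$-group, and the mod $2$ Adams spectral sequence converges to it.

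The cohomology of $X$ is free over that of $B$ on $1,w,\dots,w^{b-1}$, where $w=w_1(L)$. The Thom class $\Phi$ of $-pL$ satisfies $Sq^1\Phi=w\Phi$, again because $p$ is odd. For $y\in H^*(B)$ and $0\le2i\le b-2$ we get
\[ Sq^1(y\,w^{2i}\Phi)=y\,w^{2i+1}\Phi+(Sq^1y)\,w^{2i}\Phi .\]
So $Sq^1$ is injective on a subspace of $H^*(X^{-pL})$ of half the total dimension. Since $Sq^1Sq^1=0$, this module is free over the exterior algebra on $Sq^1$, and so is its dual $H^*(D)$.

By Theorem \ref{T:top}(a), $\operatorname{Ext}^{s,s}(H^*(D),\mathbb Z/2)=0$ whenever $2s>d-p+2$. By \eqref{E:num} this covers all $s\ge k$. So $\pi_0D$ has no nonzero element of filtration at least $k$, which proves the claim.

By Lemma \ref{L:dim} and \eqref{E:num}, we have $2p>3b+1$, and in particular $d<2p-2$. By Theorem \ref{T:top}(b), $L^{\oplus p}$ has a nowhere zero section on $X$. After normalization, this is a fibrewise odd map from the unit tangent bundle of $B$ to $S^{p-1}$. Theorem \ref{T:top}(c) and \eqref{E:num} now give $2\imm(B)\le2p\le2b+m+6$.
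\end{proof}

\begin{theorem}\label{T:main}
Suppose $m$ positive operators do weak phase retrieval in $\FF^n$.
\begin{enumerate}
\item If $\FF=\CC$, then $m\ge4n-4\alpha(n-1)-10$.
\item If $\FF=\RR$, then $m\ge2n-12\log_2n$.
\end{enumerate}
In particular these bounds hold for vectors and for projections of any ranks.
\end{theorem}

\begin{proof}
(1): Here $b=2n-2$. Theorems \ref{T:imm} and \ref{T:top}(d) give
\[ m\ge2\big(4n-4-2\alpha(n-1)\big)-(4n-4)-6=4n-4\alpha(n-1)-10 .\]

(2): Put $l=\lfloor\log_2n\rfloor$. We may assume $n>6l$, since otherwise the bound is not positive. Compressing the $A_i$ to a coordinate hyperplane preserves weak phase retrieval. So Theorem \ref{T:imm} applies to $\RR P^b$, where $b$ is the even number among $n-1$ and $n-2$.

Let $r=b/2-l+1$. Then $1\le r\le n/2$, so $\alpha(r)\le l$ and $2(r+\alpha(r)-1)\le b$. By Theorem \ref{T:top}(e),
\[ \imm(\RR P^b)\ge4r-2l+1=2b-6l+5 .\]
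Hence $m\ge2b-12l+4\ge2n-12l$.
\end{proof}

\begin{remark}
A term of order $\alpha(n-1)$ cannot be removed from Theorem \ref{T:main}(1), since by Theorem \ref{T:PR} there are $4n-\alpha(n-1)-2$ positive operators which even do phase retrieval. We do not claim that the constants in Theorem \ref{T:main} are optimal, and we have not determined $w(n)$ exactly when $n-1$ is not a power of two.
\end{remark}

\end{document}
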